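# The Height of a Random Deformed Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

Joswig and Kaibel introduced a random model for deformed products of line segments, the family of combinatorial cubes that contains the Klee-Minty examples. We ask how slow the Simplex Algorithm can be on such a random cube if an adversary chooses the start vertex and all the pivots.

With probability tending to 1, the longest increasing path in dimension $d$ has length $d^{\Theta(\log d/\log\log d)}$. The upper bound holds for all linear objective functions simultaneously, so every pivot rule takes quasi-polynomially many steps on these cubes. The lower bound holds for the random objective function of the model.

AMS Subject Classification (2020): 90C05, 52B12, 60D05

## 1 Introduction

A run of the Simplex Algorithm on a simple polytope is a *monotone path*, an edge path along which the objective function strictly increases. The length of the longest such path is the *height* of the linear program. It bounds the number of steps of all pivot rules at once. Klee and Minty [12] found combinatorial $d$-cubes of height $2^d-1$, and Amenta and Ziegler [1] showed that these and many later bad examples are *deformed products*. Blanchard, De Loera, and Louveaux [5] give polynomial upper bounds and exponential lower bounds for the heights of several families of combinatorial polytopes.

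It is natural to ask how much of this behavior survives in random instances. The probabilistic analysis of Borgwardt [6] and the smoothed analyses of Spielman and Teng [14] and of Dadush and Huiberts [8] give polynomial bounds. They concern the shadow vertex rule, however, and do not bound the height.

Joswig and Kaibel [11] randomized the deformed product construction itself. They computed the expected path lengths of five pivot rules on the resulting cubes up to dimension 10, and they pointed out that nothing was known about the distribution they had defined. We are not aware of any published analysis of it.

The purpose of this paper is to determine the height in their model, up to a constant factor in the exponent. It is $d^{\Theta(\log d/\log\log d)}$. Thus a random deformation leaves no exponentially long path, whatever the objective function. Nevertheless, the typical instance has monotone paths of superpolynomial length.

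The closest arguments that we know for the upper bound come from local search for Max-Cut. Etscheid and Röglin [10] and Angel, Bubeck, Peres, and Wei [3] bound all improving sequences by finding a stretch in which few variables move many times, and showing that this forces unlikely linear relations. We share this starting point. The lower bound uses the idea of Klee and Minty to traverse a path forwards and backwards in turn. It also uses two methods for random subset sums. One is the volume growth argument of Lueker [13] (see also [7]), which we combine with a conductance bound from [2]. The other is the second moment method, as in [4, 15].

## 2 Random Deformed Cubes

Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm or the operator norm. Subscripts such as $u_S$, $u_{S,>j}$, and $H_{R,S}$ restrict to the indicated indices. Implied constants are absolute, and $d$ is sufficiently large.

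The following is the model of [11, Section 5]. We represent random directions by Gaussian vectors and append each new coordinate at the end.

**Definition 2.1** *Let $P_1=[0,1]$. For $k\ge2$ choose independently a standard Gaussian vector $h_k\in\mathbb R^{k-1}$, a uniform $v_k\in(0,1]$, and two uniform points of $[-k,k]$, named such that $x_k<y_k$. Put*
$$w_k=\max_{P_{k-1}}\langle h_k,\cdot\rangle-\min_{P_{k-1}}\langle h_k,\cdot\rangle,\qquad \alpha_{k-1}(z)=\frac{\langle h_k,z\rangle-\min_{P_{k-1}}\langle h_k,\cdot\rangle}{w_k},$$
$$P_k=\{(z,t)\mid z\in P_{k-1},\ x_k\alpha_{k-1}(z)\le t\le v_k+(y_k-v_k)\alpha_{k-1}(z)\}.$$
*Then $P_d$ is the* random deformed cube. *The* random objective function *is an independent standard Gaussian row vector $c\in\mathbb R^d$.*

In [11] the map $\alpha_1$ is the identity, which amounts to $h_2=1$. This makes no difference below.

The vertices $z(\sigma)$ correspond to the vectors $\sigma\in\{0,1\}^d$, where $\sigma_k=1$ means that the $k$-th upper inequality is tight. Moving along an edge *flips* one index. The gap between the $k$-th upper and lower bounds at $z(\sigma)$ is
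$$\ell_k(\sigma)=(1-\alpha_{k-1})v_k+\alpha_{k-1}(y_k-x_k)>0,\qquad \ell_1=1,$$
and it depends only on $\sigma_{<k}$. Put
$$\theta_k(0)=x_k/w_k,\qquad\theta_k(1)=(y_k-v_k)/w_k,\qquad\Delta_k=\theta_k(1)-\theta_k(0),$$
with $\theta_1=0$. Let $\Theta(\sigma)=\operatorname{diag}(\theta_k(\sigma_k))$, and let $H$ be the strictly lower triangular matrix with rows $h_k$. For any objective function $c$ define
$$E(\sigma)=(\mathrm{Id}-\Theta(\sigma)H)^{-1},\qquad G(\sigma)=HE(\sigma),\qquad r(\sigma)=cE(\sigma).$$
The *reduced cost* $r_j(\sigma)$ depends only on $\sigma_{>j}$. The $k$-th entry of $(\mathrm{Id}-\Theta(\sigma)H)(z(\tau)-z(\sigma))$ is $(\tau_k-\sigma_k)\ell_k(\tau)$. Hence
$$cz(\tau)-cz(\sigma)=\sum_k(\tau_k-\sigma_k)\,r_k(\sigma)\,\ell_k(\tau).\tag{1}$$
Comparing $r(\sigma)(\mathrm{Id}-\Theta(\sigma)H)=c$ with the same equation for $\tau$ gives
$$r(\tau)-r(\sigma)=uG(\tau),\qquad u_k=(\tau_k-\sigma_k)\Delta_kr_k(\sigma).\tag{2}$$
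By (1), flipping $j$ at $\sigma$ is improving if and only if $(1-2\sigma_j)r_j(\sigma)>0$. In particular, *omitting all flips of indices $\le j$ from a monotone path leaves a monotone path.*

**Lemma 2.2** *There is a constant $C_0\ge1$ such that the following holds with probability $1-O(1/d)$.*

*(i) For $d^{9/10}\le k\le d$ and all $\sigma$ we have $k^2/C_0\le w_k\le C_0k^2$, $|\Delta_k|\ge d^{-5}$, and $d^{-3}\le\ell_k(\sigma)\le2d$. In particular, $\theta_k(0)$, $\theta_k(1)$, and $\Delta_k$ are $O(1/k)$.*

*(ii) For all $R,S\subseteq\{1,\dots,d\}$ we have $\|H_{R,S}\|\le C_0\sqrt{\omega(R)+\omega(S)}$. Here $\omega(R)=|R|+\log d$ if $R$ is an interval, and $\omega(R)=|R|\log d$ otherwise.*

## 3 Analysis of the Height

Our first result allows the objective function to be chosen after the cube has been drawn.

**Theorem 3.1** *There is a constant $C$ such that, with probability tending to 1, every monotone path of $P_d$, for every linear objective function, has length at most*
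$$d^{\,C\log d/\log\log d}.$$

The second result shows that this is sharp, even for a typical objective function.

**Theorem 3.2** *There is a constant $\kappa>0$ such that, with probability tending to 1, the cube $P_d$ with its random objective function has a monotone path of length at least*
$$d^{\,\kappa\log d/\log\log d}.$$

Both proofs measure the same trade-off. Making a path longer by a factor polynomial in $d$ costs a polylogarithmic factor in the number of indices that it flips. There is room for about $\log d/\log\log d$ such steps.

For the upper bound, an index that is flipped very often has a reduced cost that returns to nearly zero very often. By (2), each return is a cancellation in a column of $H$, and a Gaussian matrix does not allow many independent cancellations. For the lower bound, we reverse a given path many times by flipping subsets of a few reservoirs of further indices. The reservoirs are reloaded in the pattern of a binary counter. The construction needs very precise coefficients, which we find by choosing among exponentially many faces.

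The path in Theorem 3.2 is chosen with full knowledge of the instance. We do not claim that any of the usual pivot rules follows it. Moreover, the results are asymptotic and say nothing about the dimensions tested in [11]. All proofs are in the Appendix.

# Appendix

We use Gaussian concentration for Lipschitz functions and the following facts from [9]. An $n\times m$ standard Gaussian matrix has expected norm at most $\sqrt n+\sqrt m$. For $n\ge m$, its singular values are within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

## Proof of Lemma 2.2

Let $\bar\ell_j$ be the average of $\ell_j(\sigma)$ over all $\sigma$, and condition on $P_{j-1}$, where $j\ge3$. Replacing $h_j$ by $-h_j$ replaces $\alpha_{j-1}$ by $1-\alpha_{j-1}$, and $y_j-x_j\ge j$ has probability $1/4$. So $\bar\ell_j\ge j/2$ with conditional probability at least $1/8$. Hence $\sum_{j<k}\bar\ell_j=\Omega(k^2)$ with probability $1-e^{-\Omega(k)}$.

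Now condition on $P_{k-1}$, and let $\sigma_j=1$ exactly if $h_{kj}>0$. The coordinate $z_j(\sigma)$ is a function of $\sigma_{<j}$ plus $\sigma_j\ell_j(\sigma)$. Therefore
$$\mathbb E\,w_k\ge2\,\mathbb E\langle h_k,z(\sigma)\rangle=\sqrt{2/\pi}\sum_{j<k}\bar\ell_j.$$
Since $P_{k-1}\subseteq[-k,k]^{k-1}$, the width $w_k$ is a $2k^{3/2}$-Lipschitz function of $h_k$ that vanishes at 0. Concentration gives both bounds on $w_k$ with probability $1-e^{-\Omega(k)}$. The rest of (i) follows because $v_k$, $y_k-x_k$, and $|y_k-x_k-v_k|$ are at least $d^{-2}$ with probability $1-O(d^{-2})$.

The matrix $H_{R,S}$ is a conditional expectation of a full Gaussian matrix, so its expected norm is at most $\sqrt{|R|}+\sqrt{|S|}$. Concentration and a union bound give (ii). □

## Proof of Theorem 3.1

Let $W$ be the set of integers in $(d^{1-\varepsilon},d]$, where the constant $\varepsilon\le1/100$ will be fixed in Lemma A.2. Assume the conclusions of Lemma 2.2. By triangularity, the formulas for $E$ and $G$ remain valid when all matrices are restricted to an interval of indices. On $W$ we have, for every $\sigma$,
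$$\|\Theta H\|=O(d^{\varepsilon-1/2}),\quad\|E\|\le2,\quad\|G\|=O(\sqrt d),\quad\|G-H\|=\|H\Theta G\|=O(d^\varepsilon).\tag{3}$$
In Lemmas A.1–A.4, $Y\subseteq W$ is an interval, $\Lambda=1+\log(\max Y/\min Y)$, and $M$ is an integer with
$$\max\{\log d,\Lambda^{10}\}\le M\le d.$$
We first show that $G$ may be replaced by $H$ in most columns.

**Lemma A.1** *Let $u$ be supported on $J\subseteq Y$ with $|J|\le M$. For every $\sigma$, all but $O(M^{3/5})$ indices $j\in Y$ satisfy*
$$|(u(G(\sigma)-H))_j|\le M^{-1/10}\|u_{>j}\|.$$

*Proof.* We claim that $\|(G-H)_{J,Y}\|=O(M^{1/10})$. For $M\ge\sqrt d$ this follows from (3). Otherwise cut $Y$ into $O(\Lambda)$ blocks $B=Y\cap(K,2K]$. Each contributes a term $H_{J,B}\Theta_BG_{B,Y}$ of norm $O(\sqrt K\cdot K^{-1}\cdot\sqrt K)=O(1)$, which proves the claim.

Put $\delta=M^{-1/10}$. Cut $Y$ into $O(\Lambda/\delta)$ intervals $Z$ so short that
$$\|(G-H)_{Z,Z}\|=O\big((|Z|+\log d)/\min Z\big)\le\delta/2.$$
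For $j\in Z$, the rows in $Z$ contribute at most $\delta\|u_{>j}\|/2$. By the claim, the rows above $Z$ contribute more than $\delta\|u_{>\max Z}\|/2$ for only $O(M^{1/5}/\delta^2)$ indices $j$. Summing over $Z$ gives the result. □

Consider a monotone path $I$ with first vertex $\sigma$. Let $J(I)$ be the set of indices that it flips, and let $J^1(I)$ be the set of those that it flips exactly once. Put
$$a_k(\sigma)=\Delta_kr_k(\sigma),\qquad\rho_j(I)=\|a(\sigma)_{J(I),>j}\|.$$
Let $\gamma_j(I)$ be the sum, over all flips of indices $k>j$ in $I$, of the value of $|r_k|$ at that flip. It is additive under concatenation of paths.

**Lemma A.2** *Let $J(I)\subseteq Y$, $|J(I)|\le M$, and $j\in Y$. Write $\rho=\rho_j(I)$.*

*(a) Every vertex $\tau$ of $I$ satisfies $\|(a(\tau)-a(\sigma))_{>j}\|\le d^{-1/3}\rho$. If $I$ flips $j$ at least twice, then $\rho>0$ and $|r_j(\tau)|\le d\rho$.*

*(b) $\rho\le\gamma_j(I)\le d^{10}\rho$.*

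*(c) $\|a(\sigma)_{J^1(I),>j}\|\ge M^{-1/50}\rho$.*

*Proof.* (a) In (2) we have $\|u_{>j}\|\le\rho$. So $\|(r(\tau)-r(\sigma))_{\ge j}\|=O(\sqrt d\,\rho)$ by (3). Both statements follow, since $r_j$ takes both signs if $j$ is flipped twice.

(b) Omit the flips of indices $\le j$. By (1), applied to single steps, the objective function gains at least $d^{-3}\gamma_j(I)$. By (1), applied to the end points, it gains at most $2d\cdot d^5\sqrt d\,\rho$. This proves the upper bound. By (2) and (3), a flip of $k$ changes each $r_l$ with $l\in Y$ by at most $|r_k|$. So $|r_l(\sigma)|\le\gamma_j(I)$ for all $l\in J(I)$ with $l>j$, which gives the lower bound.

(c) Let $a=a(\sigma)$. Let $J$ and $J^1$ be the parts of $J(I)$ and $J^1(I)$ above $j$. For each $k\in J\setminus J^1$ there is a vertex $\tau$ of $I$ with $r_k(\tau)r_k(\sigma)\le0$. Then (2) gives
$$|a_k|\le O(1/k)\sum_{l\in J,\,l>k}|a_l|\,|G_{lk}(\tau)|.\tag{4}$$
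If $M<\sqrt d$, then (3) and (4) yield $\|a_{J\setminus J^1}\|=O(d^{\varepsilon-1/4}\rho)$, and we are done.

Otherwise cut $W$ into intervals $Z_1>\dots>Z_s$ with $\eta\le|Z_i|/\min Z_i\le3\eta$, where $\eta$ is a small constant. Each column of $G_{Z_i,W}(\tau)$ has norm $O(\sqrt{|Z_i|})$, by Lemma 2.2(ii) and (3). Put
$$\nu_i=\sqrt{|Z_i|}\,\|a_{J\cap Z_i}\|,\qquad N_i=\nu_1+\dots+\nu_i.$$
By (4) and the Cauchy–Schwarz inequality, $\nu_i\le\sqrt d\,\|a_{J^1}\|+O(\eta)N_i$. Choose $\eta$, independently of $\varepsilon$, such that the last term is at most $N_i/2$. Then $N_i\le2N_{i-1}+2\sqrt d\,\|a_{J^1}\|$, and so
$$\sqrt{\eta d^{1-\varepsilon}}\,\rho\le N_s\le2^{s+1}\sqrt d\,\|a_{J^1}\|.$$
As $s=O(\varepsilon\log d)$, we can fix $\varepsilon$ such that this implies $\rho\le d^{1/100}\|a_{J^1}\|\le M^{1/50}\|a_{J^1}\|$. □

Let $J\subseteq W$ with $|J|\le M$, let $a\in\mathbb R^J$, and let $S_1,\dots,S_n\subseteq J$ with $n\le\log d$. A pair $(i,j)$ with $j\in J$ is a *cancellation* if $u=a_{S_i,>j}$ is non-zero and
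$$\|u_{S_i\setminus(S_1\cup\dots\cup S_{i-1})}\|\ge M^{-1/40}\|u\|,\qquad|(uH)_j|\le2M^{-1/10}\|u\|.$$

**Lemma A.3** *With probability $1-O(1/d)$, every choice of $M$, $J$, $a$, and $S_1,\dots,S_n$ has $O(M\log d/\log M)$ cancellations.*

*Proof.* Zero entries of $a$ can be removed from the sets $S_i$ and then replaced by 1, so assume that there are none. Sort the absolute values $|a_k|$ decreasingly and normalize the largest to 1. Round each ratio of an entry to its predecessor up to a multiple of $d^{-5}$, and keep the signs. This gives one of $d^{O(M)}$ vectors $a'$. For every non-empty $S$, the unit vectors in the directions of $a_S$ and $a'_S$ differ by at most $d^{-3}$. If $\|H\|=O(\sqrt d)$, a cancellation for $a$ therefore satisfies the two inequalities for $a'$, each weakened by a factor 2.

Fix $J$, $a'$, the sets $S_i$, and a set of $N$ pairs that satisfy the first weakened inequality. In column $j$ of $H$ reveal the entries in the rows $S_1,S_2,\dots$ in this order. Each of the pairs satisfies the second weakened inequality with conditional probability $O(M^{1/40-1/10})\le M^{-1/20}$. The columns are independent, so all $N$ pairs do so with probability at most $M^{-N/20}$. There are $d^{O(M)}4^{nM}=d^{O(M)}$ choices of the data, and a union bound completes the proof. □

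Assume this conclusion as well. Let $T_Y(m)$ be the largest number of vertices of a monotone path, for any objective function, that flips at most $m$ different indices, all in $Y$.

**Lemma A.4** *With $\lambda=(\log M)^{1/3}$ we have $T_Y(M)\le d^{19}\,T_Y(M/\lambda)$.*

*Proof.* Suppose not. Then some monotone path flips a set $J\subseteq Y$ with $|J|\le M$ and consists of $K=d^{18}$ *windows* $I_1,\dots,I_K$, each made of $\lceil2\lambda\rceil$ segments with $T_Y(M/\lambda)$ edges. Each segment flips more than $M/\lambda$ indices. Counting incidences between segments and indices shows that each window flips at least $M/(3\lambda)$ indices twice or more. Let $\sigma^s$ be the first vertex of $I_s$, and let $[s,t]$ be the subpath between $\sigma^s$ and $\sigma^t$.

*Most windows are quiet.* Call $s$ *quiet* for $j$ if $d^{16}<s\le K-d^{16}$ and $\gamma_j(I_s)\le d^{-13}\gamma_j(I)$ in both of the following cases: $I$ consists of the $d^{16}$ windows beginning with $I_s$, or of the $d^{16}$ windows ending with $I_s$.

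Group the windows into blocks of $d^{16}$, and consider the tail of a block from $I_s$ on. If the first inequality fails at $s$, then removing $I_s$ multiplies $\gamma_j$ of the tail by less than $1-d^{-13}$. The set of indices above $j$ flipped in the tail takes at most $d$ values. While it stays the same, $\rho_j$ of the tail drops by a factor of at most 2, by Lemma A.2(a). So $\gamma_j$ drops by a factor of at most $2d^{10}$, by Lemma A.2(b). Hence there are at most $d^{15}$ failures per block. The second inequality is treated by reversing the path and negating $c$. Thus all but $3K/d$ values of $s$ are quiet for $j$.

Let $Z_j$ be the set of those $s$ that are quiet for $j$ and for which $I_s$ flips $j$ at least twice. We have shown that
$$\sum_{j\in J}|Z_j|\ge KM/(4\lambda).\tag{5}$$

*Pairs of quiet windows.* For $s\ne t$, in either order, put $\rho=\|a(\sigma^s)_{J([s,t]),>j}\|$. Let $F$ be the set of indices above $j$ that are flipped exactly once in $[s,t]$, and not in the third of $[s,t]$ next to $\sigma^s$. Call $(s,t,j)$ *good* if
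$$\rho>0,\qquad|r_j(\sigma^t)-r_j(\sigma^s)|\le\rho/d,\qquad\|a(\sigma^s)_F\|\ge M^{-1/40}\rho.$$
If $s,t\in Z_j$ and $t-s\ge d^{16}$, then $(s,t,j)$ or $(t,s,j)$ is good. Indeed, quietness and Lemma A.2(a),(b) bound $|r_j(\sigma^s)|$ and $|r_j(\sigma^t)|$ by $2d^{-2}\rho$. By Lemma A.2(c), the set $F$ of one of the two triples has $\|a(\sigma^s)_F\|\ge M^{-1/50}\rho/2$. Finally, replacing $a(\sigma^s)$ by $a(\sigma^t)$ changes the norms involved by at most $d^{-1/3}\rho$.

*Many scales.* Put $b=\lceil\lambda^3\rceil$, $n=\lfloor\log d/\log b\rfloor$, and $D_i=d^{16}b^i$. For $1\le i\le n$, a triple has *class $i$* if $3D_{i-1}<|t-s|\le D_i$. Cut $\{1,\dots,K\}$ into at most $2K/D_i$ intervals of length at most $D_i$. By (5) and the Cauchy–Schwarz inequality, at least $MKD_i/(32\lambda^2)$ triples satisfy $s,t\in Z_j$ and $|t-s|\le D_i$. At most $7MKD_i/b$ of them have $|t-s|\le3D_{i-1}$. Hence there are at least $MKD_i/(100\lambda^2)$ good triples of class $i$.

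Choose $s$ and one direction along the path uniformly at random. Choose $t_i$ in that direction from $s$, at a uniform distance in $\{1,\dots,D_i\}$. By averaging, there is a choice for which $(s,t_i,j)$ is good and of class $i$ for at least $nM/(200\lambda^2)$ pairs $(i,j)$.

Let $S_i$ be the set on which $\sigma^{t_i}$ and $\sigma^s$ differ, with $S_i=\emptyset$ if $t_i$ is out of range. Put $a_k=(1-2\sigma^s_k)a_k(\sigma^s)$ for $k\in J$. Then (2) reads $r(\sigma^{t_i})-r(\sigma^s)=a_{S_i}G(\sigma^{t_i})$. For each of our pairs,
$$F\subseteq S_i\setminus(S_1\cup\dots\cup S_{i-1}),\qquad M^{-1/40}\rho\le\|a_F\|\le\|a_{S_i,>j}\|\le\rho.$$
By Lemma A.1, all but $O(nM^{3/5})$ of these pairs are cancellations. So the number of cancellations is
$$\Omega\left(\frac{M\log d}{(\log M)^{2/3}\log\log M}\right),$$
which contradicts Lemma A.3. □

To finish the proof, observe that
$$T_{Y\cup Y'}(m)\le T_Y(m)\,T_{Y'}(m)\tag{6}$$
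for any adjacent intervals $Y<Y'$. This holds because the flips in $Y'$ form a monotone path on their own, and they cut the given path into pieces with flips in $Y$ only.

Put $L=\log d$. Cut $W$ into $O(L^{9/10})$ intervals $Y$ with $\Lambda\le L^{1/10}$. For each of them, $O(\log L)$ applications of Lemma A.4 and the trivial bound $T_Y(L)\le2^L$ give $\log T_Y(L^{10})=O(L\log L)$. By (6),
$$\log T_W(L^{10})=O(L^{19/10}\log L).$$
Next apply Lemma A.4 to $Y=W$, starting from $M=d$. As long as $M\ge e^{\sqrt L}$ we have $\lambda\ge L^{1/6}$, so this range takes $O(L/\log L)$ applications. Another $O(\sqrt L)$ applications bring $M$ below $L^{10}$. Hence, with probability $1-O(1/d)$,
$$\log T_W(d)=O(L^2/\log L).$$

Finally, use this in the dimensions $d_0=d$, $d_{i+1}=\lfloor d_i^{1-\varepsilon}\rfloor$, as long as $d_i\ge\log d$. A path that flips only indices $\le d_i$ lies in a face that projects affinely and bijectively onto $P_{d_i}$. Its image is monotone for some objective function. The failure probabilities sum to $o(1)$, and the lowest indices contribute a factor of at most $2^{\log d}$. Since $\log d_i\le(1-\varepsilon)^iL$, the theorem follows from (6). □

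## Proof of Theorem 3.2

A *tableau* $(A,b)$ consists of a strictly lower triangular $M\times M$ matrix and a row vector. Its reduced costs at $\sigma\in\{0,1\}^M$ are defined by
$$r(\sigma)=b+\sum_k\sigma_kr_k(\sigma)A_{k,\cdot},\qquad\text{that is,}\qquad r(\sigma)=b\,(\mathrm{Id}-\operatorname{diag}(\sigma)A)^{-1}.\tag{7}$$
A path has *margin 1* if $(1-2\sigma_j)r_j(\sigma)\ge1$ whenever it flips $j$ at $\sigma$.

Let $\tau$ be a vertex of $P_d$ with $\tau_J=0$. By (2), the reduced costs on the face through $\tau$ with free indices $J$ are those of the tableau
$$\big((\Delta_kG_{kj}(\tau))_{k,j\in J},\ r(\tau)_J\big).\tag{8}$$
We first construct a tableau with a long path close to a random one. Then we find a face that approximates it. Throughout, $\vartheta=1/(2C_0d)$.

**Lemma A.5** *There is a constant $C_1$ with the following property. Let $m\le d$, $n\ge C_1m\log^2d$, and $a_1,\dots,a_n\in[1,4]$. Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors in $\mathbb R^m$. With probability at least $1/8$, some set $S$ satisfies*
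$$\Big\|\sum_{k\in S}a_k\xi_k\Big\|\le1/d\qquad\text{and}\qquad\sum_{k\in S}\xi_k\xi_k^{\mathsf T}\succeq\mathrm{Id}.$$

*Proof.* Put the first $100m$ indices into $S$. This ensures the second condition with probability at least $0.99$. The negative of their weighted sum has a law $\mu=N(0,V\,\mathrm{Id})$ with $100m\le V\le1600m$. Let $f$ be its density. Let $B_0$ be the ball of radius $1/d$ around 0, and put $B_t=B_{t-1}\cup(B_{t-1}+a\xi)$, where $a\xi$ runs through the remaining terms. It suffices to show that the last set has measure greater than $1/2$ with probability at least $1/2$.

Suppose that $\mu(B)=e^{-l}\le1/2$, and put
$$F=\int_{x\in B,\ x+a\xi\notin B}\min\{f(x),f(x+a\xi)\}\,dx.$$
Consider the Metropolis chain for $\mu$, which proposes $x+a\xi$ and accepts with probability $\min\{1,f(x+a\xi)/f(x)\}$. Then $\mathbb EF$ is its stationary probability of stepping from $B$ to the complement.

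Let $\|x\|\le\|x'\|$ and $\|x-x'\|\le1/4$. With probability at least $1/4$ we have $\langle x,\xi\rangle\le0$ and $\|\xi\|^2\le2m$. In this case $f(x+a\xi)\ge f(x)/2\ge f(x')/2$. The proposals from $x$ and $x'$ have total variation distance at most $1/8$. So the transition measures have distance at most $15/16$.

We now use [2, Corollary 16]. For the Gaussian measure $\mu$ with isoperimetric profile $\mathcal I$ it says the following. If a $\mu$-invariant chain has transition measures at total variation distance at most $1-\eta$ from any two points at distance at most $\delta$, then it steps out of $B$ with stationary probability at least
$$\tfrac{\eta}{4}\min\{\mu(B),\ \delta\,\mathcal I(\mu(B)/2)\}.$$
The Gaussian isoperimetric inequality gives $\mathcal I(p)=\Omega(p\sqrt{\log(1/p)/V})$ for $p\le1/2$. Hence $\mathbb EF=\Omega(\mu(B)\min\{1,\sqrt{l/V}\})$.

We have $F\le\mu(B)$ and $\mu(B\cup(B+a\xi))\ge\mu(B)+F$. Thus $l$ decreases by at least $F/(2\mu(B))$. Initially $l=O(m\log d)$, so the expected decrease is $\Omega(l/(m\log d))$. After $O(m\log^2d)$ steps the expectation of $l\cdot\mathbf 1[\mu(B_t)\le1/2]$ is below $1/4$. Markov's inequality completes the proof. □

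**Lemma A.6** *There is an integer $M=M(d)$ with $d^{1/100}/\log^7d\le M\le d^{1/100}$ and the following property. Let $U_1,\dots,U_M\in[1,2]$, and let $g_{kj}$, $j<k$, be independent standard Gaussians. With probability $1-o(1)$, uniformly in $U$, there is a tableau $(A,b)$ with*
$$\Big|\frac{A_{kj}}{\vartheta U_k}-g_{kj}\Big|\le d^{-1/2}\quad(j<k),\qquad\|b\|\le d^{5M},\tag{9}$$
*that has a path of margin 1 and length $d^{\Omega(\log d/\log\log d)}$.*

*Proof.* Start with one index, $b=1$, and a path of length 1. We describe a round that extends a tableau $(A_{X,X},\varphi)$ on $X=\{1,\dots,m\}$, with $\|\varphi\|\le d^{5m}$ and a path $\pi$ of margin 1.

*The new indices.* Put $s=\lceil\log_2m\rceil+1$, and add intervals
$$X<R_1<D_1<R_2<D_2<\dots<R_s<D_s.$$
Each *reservoir* $R_i$ has $m\lceil\log d\rceil^5$ elements. The set $D_i$ consists of $2^{i-1}$ consecutive groups of $\lceil\log^2d\rceil+1$ *drivers*. The lowest driver of a group is its *main driver*. The new number of indices is at most $m\log^7d$. We perform rounds as long as it does not exceed $d^{1/100}$, and this defines $M$.

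With probability $1-o(1)$, all $|g_{kj}|$ are at most $\log d$, and every group in every $D_i$ of every round has the following two properties.

1. For each $k\in R_i$, some driver $q$ of the group other than the main one has $g_{qk}\le-1$.
2. For the main driver $q$ there is a set $S(q)\subseteq\{k\in R_i\mid1\le g_{qk}\le2\}$ such that $N=(U_kg_{kj})_{k\in S(q),j\in X}$ satisfies $\|g_{q,S(q)}N\|\le1/d$ and $N^{\mathsf T}N\succeq\mathrm{Id}$.

For property 2, condition on the row of $q$. Except with probability $d^{-\omega(1)}$, at least a tenth of $R_i$ is eligible. Apply Lemma A.5, with weights $U_kg_{qk}$, to $\lceil\log^2d\rceil$ disjoint sets of eligible indices. Both properties thus fail with probability $d^{-\omega(1)}$.

In the new rows put $A_{kj}=\vartheta U_kg_{kj}$. The only exceptions are the entries $A_{q,S(q)}$ of the main drivers, which will be adjusted within the bounds (9). Put $b_k=0$ on the reservoirs, and $b_q=d^{5(m+e)}$ if $q$ is the $e$-th driver from the top. The vector $b_X$ is chosen below. By (7), the reduced costs on $X$ are those of the tableau $(A_{X,X},\psi)$, where
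$$\psi=b_X+\sum_{k>m}\sigma_kr_k(\sigma)A_{k,X}.$$

*The path.* To *load* $R_i$, take the highest unused group of $D_i$ and flip its drivers from 0 to 1, from top to bottom. After each driver $q$ except the main one, flip to 0 all $k\in R_i$ with $\sigma_k=1$ and $g_{qk}\le-1$. By property 1, we have $\sigma_{R_i}=0$ when the main driver is flipped. To *fire* a loaded $R_i$, flip the set $S(q)$ of that main driver from 0 to 1. To *traverse*, follow $\pi$ in the coordinates $X$, alternately forwards and backwards.

Let $\mathrm{Run}(s+1)$ do nothing. For $i\le s$ let $\mathrm{Run}(i)$ be
$$\mathrm{Run}(i+1);\quad\text{load }R_{i+1},\dots,R_s;\quad\text{fire }R_i;\quad\text{traverse};\quad\mathrm{Run}(i+1).$$
Start with $X$ at the first vertex of $\pi$, with the highest group of each $D_i$ at 1, and with all other new indices at 0. So all reservoirs are loaded. Choose $b_X$ such that $\psi=0$ at this vertex, and execute $\mathrm{Run}(1)$. Including the initial load, $R_i$ is alternately loaded and fired $2^{i-1}$ times. There are $2^s-1\ge m$ traversals. The bound on $\|b\|$ is preserved, since there are more new indices than drivers.

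*The flips of new indices have margin 1.* Whatever adjustments are made, $\|A\|\le3\vartheta M\log d\le d^{-0.98}$. By (7), every driver $q$ satisfies, at all vertices,
$$\|r_{>q}\|=O(d^{-5}b_q),\qquad r_q=(1+O(d^{-5}))\,b_q.\tag{10}$$
So the flips of drivers have margin 1. Let $q$ be the most recently flipped driver of $D_i$, which is the lowest one at 1. The indices above $R_i$ contribute to $r_{R_i}$ the vector
$$y=r_qA_{q,R_i}+O(d^{-5}b_q),$$
and $r_{R_i}=y+O(d^{-0.98}\|y\|)$. Therefore $r_k=\vartheta U_qb_q(g_{qk}+o(1))$ for all $k\in R_i$. So the flips in the reservoirs have margin 1 as well.

*The adjustments.* It remains to achieve $\psi=(-1)^{t-1}\varphi$ after the $t$-th firing, for then the traversals have margin 1. We fix $A_{q,S(q)}$ at the moment when $S=S(q)\subseteq R_i$ is fired. Until then, either $\sigma_q=0$ or $\sigma_{R_i}=0$. Hence these entries have had no influence on $\psi$ or on any reduced cost outside $R_i$, and we may make the choices in chronological order.

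Since the previous firing, or since the start, only indices in $X$ or above $D_i$ have been flipped. By (7) and (10), this has changed $\psi$ by $O(d^{-5}b_q)$. Also $\|\varphi\|\le d^{-5}b_q$. So the firing has to change $\psi$ by a prescribed vector of norm $O(d^{-5}b_q)$.

Let $Z$ be the set of indices between $X$ and $R_i$, and put $D=\operatorname{diag}(\sigma_Z)$. By (7), the firing changes $\psi$ by $y_S\Gamma$, where
$$\Gamma=(\mathrm{Id}-A_{S,S})^{-1}\big(A_{S,X}+A_{S,Z}(\mathrm{Id}-DA_{Z,Z})^{-1}DA_{Z,X}\big)=\vartheta\big(N+O(d^{-0.9})\big).$$
Write $A_{q,S}=\vartheta U_q(g_{q,S}+x)$ and divide by $\vartheta^2U_qr_q$. The requirement becomes a linear system
$$x\,\Gamma/\vartheta=-g_{q,S}\,\Gamma/\vartheta+O(d^{-3}),$$
whose matrix and right-hand side do not depend on $x$. By property 2, the right-hand side has norm $O(d^{-0.8})$, and $\Gamma/\vartheta$ has $m$ singular values that are at least $1/2$. Hence there is a solution with $\|x\|=O(d^{-0.8})$, in accordance with (9).

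Each round multiplies the length of the path by at least $m$. There are $\Omega(\log d/\log\log d)$ rounds with $m\ge d^{1/200}$. □

We now realize such a tableau on a face of $P_d$.

*Decoupling the factors $\Delta_k$.* The variable $y_k-x_k-v_k$ has density at least $1/(4k)$ on $[0,k]$. Let $k>d/2$, and let $w_k$ be in the range of Lemma 2.2(i). Given $w_k$, the law of $\Delta_k/\vartheta$ then dominates $p_0$ times the uniform law on $[1,2]$, where $p_0=1/(16C_0^2)$.

We may therefore generate the model as follows. Independently of $H$, of $c$, and of each other, *mark* each $k>d/2$ with probability $p_0$ and draw $U_k$ uniformly from $[1,2]$. If $w_k$ is in range, draw $(v_k,x_k,y_k)$ conditioned on $\Delta_k=\vartheta U_k$ for marked $k$, and from the residual law for unmarked $k$. Otherwise use the original law. We condition on the marks, the $U_k$, and the auxiliary randomness of these draws. Then $H$ and $c$ keep their laws, and $\theta_k$ is a function of $h_2,\dots,h_k$.

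*Choosing the indices.* Take $2M$ consecutive intervals of length $\lfloor d/(4M)\rfloor$ in $(d/2,d]$. In each odd-numbered interval choose the first marked index $j$ with $|c_j|\le d^{-1/2}$. In each even-numbered interval choose the first $n=\lfloor p_0d/(10M)\rfloor$ marked indices. With probability $1-o(1)$ this succeeds and gives
$$j_1<T_2<j_2<T_3<\dots<j_M<T_{M+1},\qquad|T_k|=n.$$
Put $J=\{j_1,\dots,j_M\}$. The choice is independent of $H$. So Lemma A.6 applies to $g=H_{J,J}$ and $U_J$, and it yields $(A,b)$ as a function of these data.

**Lemma A.7** *With probability $1-o(1)$ there is a vertex $\tau$ with $\tau_J=0$ whose tableau $(A',b')$ in (8) satisfies*
$$\|A'-A\|\le d^{-7M},\qquad\|b'-d^{-6M}b\|\le d^{-7M}.$$

*Proof.* Put $\tau=0$ outside the sets $T_k$. We choose $\tau$ on $T=T_k$ in stages $k=2,\dots,M+1$. Let $J'=\{j_1,\dots,j_{k-1}\}$. For $k\le M$ put $h=h_{j_k}$ and $t=A_{k,<k}/(\vartheta U_{j_k})$. For $k=M+1$ put $h=c$, $t=d^{-6M}b$, and $j_k=d+1$. In both cases $\|t-h_{J'}\|\le M/\sqrt d$. It suffices to achieve
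$$\|(hE(\tau))_{J'}-t\|\le d^{-7M}.\tag{11}$$
The left-hand side involves only indices between $d/2$ and $j_k$. We restrict all matrices to these indices, and later stages do not affect (11).

Condition on the $|c_j|$ in the odd-numbered intervals, on $H_{J,J}$, and on the rows of $H$ with index less than $j_k$. This determines $t$ and the earlier stages. The vector $h_T$ is still standard Gaussian, and the signs of $h$ outside $J$ are still independent and uniform.

Put $Z=\operatorname{diag}(U_T)H_{T,J'}$. We may assume that the revealed rows satisfy Lemma 2.2, that the revealed Gaussian entries are at most $\log d$ in absolute value, and that the singular values of $Z$ lie in $[\sqrt n/2,4\sqrt n]$. The probability that this fails at some stage is $o(1)$. Write $Z=Z_0\Sigma$ with $\Sigma=(Z^{\mathsf T}Z)^{1/2}$. Then $Z_0$ has orthonormal columns, and its entries are at most $M/\sqrt n$ in absolute value.

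Write $\tau_i=(1+s_i)/2$ for $i\in T$, with $s\in\{\pm1\}^T$, and put $D_s=\operatorname{diag}(s)$. Let $\bar\Theta$ be the average of $\Theta(\tau)$ over $s$. We have $E=\mathrm{Id}+\Theta H+(\Theta H)^2E$ and $\|\Theta H\|=O(d^{-1/2})$. Hence
$$(hE(\tau))_{J'}=h_{J'}+(h\bar\Theta H)_{J'}+\tfrac\vartheta2h_TD_sZ+hQ_s,$$
where $Q_s$ is determined by $s$ and the revealed data, and $\|Q_s\|=O(1/d)$.

Let $\mathcal V\subseteq\mathbb R^T$ be the column space of $(\bar\Theta H)_{T,J'}$, and let $\Pi$ be the orthogonal projection onto $\mathcal V^\perp$. Write $h=h'+\xi\Pi$, where $h'$ consists of the entries outside $T$ and the component of $h_T$ in $\mathcal V$. Here $\xi$ is standard Gaussian in $\mathbb R^T$ and independent of $h'$. Except with probability $d^{-\omega(1)}$,
$$\|h'\|\le2\sqrt d\log d,\qquad\|h'_T\|\le M\log d,\qquad\|(h'\bar\Theta H)_{J'}\|=\|(h\bar\Theta H)_{J'}\|\le M/\sqrt d.$$
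The last bound is Hoeffding's inequality. Indeed, once $\|h\|_\infty\le\log d$, each entry is a sum of terms of size $O(\log^2d/d)$, all but at most $M$ of which have independent uniform signs. Condition on such an $h'$. Collecting terms gives
$$(hE(\tau))_{J'}-t=\tfrac\vartheta2(\xi N_s-y_s)\Sigma,\qquad N_s=\Pi D_sZ_0+O(n^{-1/2}),$$
where $N_s$ and $y_s$ are now fixed, and
$$\|y_s\|=O(\vartheta^{-1}M^2d^{-1/2}n^{-1/2})\le M^3.$$

Let the columns of $V$ be an orthonormal basis of $\mathcal V$. For independent uniform $s,s'$, Hoeffding's inequality shows that an entry of $V^{\mathsf T}D_sZ_0$ or of $Z_0^{\mathsf T}D_sD_{s'}Z_0$ exceeds $n^{-1/4}$ in absolute value with probability at most $2\exp(-\sqrt n/(2M^2))$. Since $n\ge d^{0.98}$, there is a family of $\lceil\exp(d^{1/3})\rceil$ sign vectors in which this never happens. For distinct members $s,s'$ of the family,
$$\|N_s^{\mathsf T}N_s-\mathrm{Id}\|\le d^{-1/5},\qquad\|N_s^{\mathsf T}N_{s'}\|\le d^{-1/5}.$$

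Let $\mathcal E_s$ be the event $\|\xi N_s-y_s\|_\infty\le d^{-7M}$. It implies (11). On the ball of radius $3M^3$, the densities of $\xi N_s$ and of $(\xi N_s,\xi N_{s'})$ agree with the standard Gaussian densities up to a factor $1+O(d^{-1/5}M^6)=1+O(d^{-1/10})$. Therefore
$$\Pr(\mathcal E_s)\ge e^{-M^7},\qquad\Pr(\mathcal E_s\cap\mathcal E_{s'})\le(1+O(d^{-1/10}))\Pr(\mathcal E_s)\Pr(\mathcal E_{s'}).$$
By Chebyshev's inequality, the probability that no $\mathcal E_s$ occurs is
$$O(d^{-1/10})+\exp(M^7-d^{1/3})=O(d^{-1/10}).$$
The sum over the $M\le d^{1/100}$ stages is $o(1)$. □

We have $\|A\|,\|A'\|\le1/2$ and $\|b\|\le d^{5M}$. By (7) and Lemma A.7, the reduced costs of $(A',d^{6M}b')$ and of $(A,b)$ differ by $O(d^{-M})$ at every vertex. The path of Lemma A.6 has margin 1, so each of its flips is improving on the face of $P_d$ given by $\tau$ and $J$. It is a monotone path of the required length. □
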